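# A Mollified Mobility Linearizes One-Dimensional Crystal Surface Evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Craig, Liu, Lu, Marzuola, and Wang proposed to approximate the crystal surface equation $\partial_t h=\Delta e^{-\Delta_1h}$ by a semi-implicit weighted $H^{-1}$ scheme, in which the exponent of the mobility is mollified at scale $\epsilon$. We ask how much of the exponential survives as $\epsilon\to0$. We work on the circle, with piecewise strictly monotone Lipschitz data whose slope is nonzero almost everywhere and whose minima have finite order. For a class of mollifiers containing the standard one, we prove that the spatially continuous scheme converges to an explicit flow. The $H^{-1}$ error at the discrete times is $O(\epsilon^{1/2}\log(1/\epsilon))$, uniformly in the time step $\tau\le1$ and up to exponentially large times. The limit is independent of the temperature. Its minima are pinned, no mass crosses them, and its top facets obey the *linearized* equation until they reach a minimum. In particular, it does not solve the exponential equation. Until a facet reaches a minimum, every symmetric decreasing mollifier gives the same limit. We show by example that this can fail afterwards.

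**AMS subject classifications.** 35K67, 35R35, 49J40, 65M12

## 1. Introduction

Below the roughening temperature, a crystal surface of height $h(x,t)$ relaxes by decreasing its total variation $\mathcal E(h)=\int|\nabla h|$. The associated chemical potential is $\mu=-\Delta_1h$, where $\Delta_1h=\nabla\cdot(\nabla h/|\nabla h|)$. At inverse temperature $\beta>0$, the Gibbs–Thomson relation gives the adatom density $\varrho=e^{\beta\mu}$. In suitable time units, diffusion of adatoms then yields

$$\partial_th=\beta^{-1}\Delta e^{-\beta\Delta_1h};\tag{1.1}$$

see [10, 11, 13]. The linearized relation $\varrho=1+\beta\mu$ leads instead to the fourth order total variation flow

$$\partial_th=-\Delta\Delta_1h .\tag{1.2}$$

Equation (1.2) is a gradient flow in a Hilbert space, and much is known about it. Its facets develop jumps at their edges [5, 7], and its periodic solutions in one dimension become flat in finite time [6]. Implicit time discretizations of linearized models are analyzed in [9]. For (1.1), Liu, Lu, Margetis, and Marzuola [11] formally derived the motion of facets and predicted that they form at maxima but not at minima. When $\Delta_1$ is replaced by $\Delta_p$ with $1<p\le2$, weak solutions were constructed in [12, 14].

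Craig, Liu, Lu, Marzuola, and Wang [2] viewed (1.1), with $\beta=1$, as a gradient flow of $\mathcal E$ in an $H^{-1}$ metric weighted by the mobility $e^{-\beta\Delta_1h}$. Since the exponent is a measure, they mollified it. In one dimension their mobility and their scheme are

$$M_\epsilon(h)=\exp\big(-\beta\,\varphi_\epsilon'*\operatorname{sgn}h'\big),\tag{1.3}$$

$$h^{n+1}=\operatorname*{arg\,min}_h\ \mathcal E(h)+\frac1{2\tau}\|h-h^n\|^2_{H^{-1}_{h^n}} .\tag{1.4}$$

Their analysis concerns a primal dual solver for a single step. Their simulations show expanding top facets and pinned minima, and they expected, on formal grounds, that (1.4) approaches a solution of (1.1) as $\epsilon,\tau\to0$. We know of no later analysis of this limit.

The exponent in (1.3) has size $\beta/\epsilon$ near the corners of the profile and vanishes elsewhere. This suggests a question: *does the scheme remember the temperature as $\epsilon\to0$?* Under the hypotheses below, it does not. In one dimension the metric depends on the resistance $1/M_\epsilon$. Inside a facet the resistance is one. Near a concave corner it is small, but only on a set of length $O(\epsilon)$, which has no effect in the limit. Near a minimum it is exponentially large, and the minimum becomes a wall.

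We make this precise for the data described in (A1) below, which include all Morse functions and all nonconstant analytic functions on the circle. The minima of the initial profile divide the circle into cells. In section 2, we define a flow on each cell by an obstacle problem that involves neither $\beta$ nor $\varphi$. In section 3, we prove our main result, Theorem 3.1. For every symmetric decreasing mollifier, the scheme pins the minima and conserves the mass of each cell, up to exponentially small errors and for exponentially long times. It also converges to the flow of section 2 until the facet reaches an end of its cell. For a class of log-concave mollifiers containing the standard one, the convergence continues after this contact and holds for exponentially long times. No relation between $\epsilon$ and $\tau$ is required.

The obstacle problem is a partial balayage [8], familiar from the mesa problem [3]. Our proof sums the chemical potential over the time steps, as in the Baiocchi transform for Hele-Shaw flow [4]. Briani, Chambolle, Novaga, and Orlandi [1] used this device for the second order total variation flow in one dimension, where it shows that implicit Euler steps are exact. The difficulty here is that the weight changes at every step and ranges between $e^{-C/\epsilon}$ and $e^{C/\epsilon}$. We must show that an approaching facet neither destroys a wall nor is immobilized by it.

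In section 4, we show that the limit fails to solve (1.1) on every time interval before contact, for every $\beta$. Within each cell, and before contact, it becomes a solution after an explicit change of time. Thus the scheme produces correct shapes for the top facets, but it moves a facet of length $L$ too slowly by a factor of at least $\frac L{2\beta}(e^{2\beta/L}-1)$. In section 5, we exhibit a symmetric decreasing mollifier for which convergence to our flow fails after contact.

All of our results concern exact minimizers of (1.4). We do not treat spatial grids, data with flat pieces, or higher dimensions, and we make no claim about how solutions of (1.1) behave at minima. It would be interesting to find a mobility for which (1.4) is consistent with (1.1). Remark 4.3 suggests that it must be nonlocal on the scale of a facet.

## 2. The limiting flow as an obstacle problem

In section 2.1, we solve a weighted obstacle problem on an interval. It describes both a step of the scheme and the limiting flow, which we define in section 2.2.

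### 2.1. Flattening a single hill

We call a function *unimodal* if it is first nondecreasing and then nonincreasing.

**Lemma 2.1 (weighted balayage).** *Let $I$ be a compact interval, let $M\in C(I)$ be positive, and let $t>0$. Let $f$ be bounded, unimodal, and not a.e. constant on $I$. There exist $u\in C^1(I)$, an interval $[a,b]\subset I$, and a number $c$ with $d:=\operatorname{ess\,sup}f-c>0$, with the following properties. The function $u$ is positive on $(a,b)$ and zero off $[a,b]$. The function $g$, equal to $c$ on $[a,b]$ and to $f$ elsewhere, satisfies*

$$g\le c\ \text{ a.e.},\qquad g-f=(Mu')',\qquad u'|_{\partial I}=0,\qquad\int_Iu=2t .\tag{2.1}$$

*Moreover, $c$ is the mean of $f$ on $[a,b]$. The function $\eta=Mu'$ is first nonnegative and then nonpositive, and*

$$\|\eta\|_\infty\le|I|\,d,\qquad\int_I\frac{\eta^2}M\le2td .\tag{2.2}$$

We call $[a,b]$ the *facet* of $g$ and $c$ its *level*.

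*Proof.* Let $u$ minimize $\int_I\frac12M|u'|^2-fu$ among nonnegative $u\in H^1(I)$ with $\int u=2t$. Set $\Lambda(v)=\int_Ifv-Mu'v'$ and $c=\Lambda(u)/2t$. By the variational inequality, $\nu(v):=c\int v-\Lambda(v)$ is nonnegative for $v\ge0$, and $\nu(u)=0$. Hence $\nu$ is a nonnegative measure carried by $\{u=0\}$. Extending $\eta$ by zero, we have

$$\eta'=(c-f)\mathbf 1_I-\nu\quad\text{in }\mathcal D'(\mathbb R).$$

Thus $\eta$ has bounded variation and can jump only downward, at zeros of $u$. At such a zero, $u\ge0$ forces $\eta(x-)\le0\le\eta(x+)$. So $\eta$ is continuous and vanishes on $\{u=0\}\cup\partial I$.

On each component of $\{u>0\}$, we have $\eta'=c-f$, so $f$ has mean $c$ there. If $f\le c$ a.e. on a component, then $f=c$ a.e. and $u$ is constant on it. The component would then be all of $I$, which is excluded. Hence $d>0$, and every component meets the interior of the interval $\{f>c\}$. On this interior $\eta$ is strictly decreasing, so $u$ has no zero there. Consequently there is just one component, with endpoints $a,b$. Off $[a,b]$, we have $\eta=0$ and $c-f=\nu\ge0$. This proves (2.1).

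The sign pattern of $\eta$ follows because $\eta'=g-f$ is negative on $\{f>c\}$ and nonnegative elsewhere. Finally, $|\eta|\le\int(f-g)^+\le|I|d$ and $\int M|u'|^2=\int(f-c)u\le2td$. ∎

### 2.2. Definition of the limiting flow

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. We assume the following throughout.

**(A1)** The function $h_0:\mathbb T\to\mathbb R$ is Lipschitz with mean zero. There are points $p_0<q_1<p_1<\dots<q_J<p_J=p_0+2\pi$ such that $h_0'>0$ a.e. on $(p_{j-1},q_j)$ and $h_0'<0$ a.e. on $(q_j,p_j)$. For some $k\ge1$, we have $|h_0'(x)|\ge|x-p_j|^k$ for a.e. $x$ near each $p_j$.

The intervals $[p_{j-1},p_j]$ are the *cells*. Fix a cell $I=[p_-,p_+]$ with maximum point $q$, and set

$$\bar h=\frac1{|I|}\int_Ih_0,\qquad m=\max\{h_0(p_-),h_0(p_+)\},\qquad\|\psi\|_I=\Big\|\int_{p_-}^x\psi\Big\|_{L^2(I)} .$$

For $t>0$, apply Lemma 2.1 on $I$ with $M=1$ and $f=h_0$. Denote the resulting potential $u$ by $w(t)$, the profile by $g(t)$, the facet by $[a(t),b(t)]$, and the level by $c(t)$. Put $L=b-a$ and $V(t)=w(t)'=\int_{p_-}^x(g(t)-h_0)$. At $t=0$, take $w=0$, $g=h_0$, and $c=h_0(q)$.

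We record two elementary facts about profiles $g\le c$ and $\tilde g\le\tilde c$ obtained by replacing $h_0$ with its mean on a facet. First, if $w,\tilde w\ge0$ vanish off the respective facets, then pointwise

$$(g-\tilde g)(w-\tilde w)\ge(c-\tilde c)(w-\tilde w).\tag{2.3}$$

Second, if the facet of $g$ has length $L>0$, then

$$\|g-h_0\|_I\le CL,\qquad c-\tilde c\le(12/L^3)^{1/2}\,\|g-\tilde g\|_I .\tag{2.4}$$

The last bound holds because the primitive of $g-\tilde g$ has slope at least $c-\tilde c$ on that facet. By (2.4), the level is a Lipschitz function of the profile near any profile other than $h_0$.

**Lemma 2.2 (motion of the facet).**

1. *The profile $g(t)$ is unique, and $\|g(t)-g(s)\|_I^2\le2(c(s)-c(t))(t-s)$. The level $c(t)$ is nonincreasing, continuous for $t>0$, and equal to $\bar h$ for large $t$.*

2. *The contact time $T_c=\inf\{t>0:a(t)=p_-\text{ or }b(t)=p_+\}$ is positive and finite. On $(0,T_c)$, the functions $a,b,c$ are $C^1$, we have $c>\max\{h_0(a),h_0(b)\}$, and*

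$$\dot c=-\frac{24}{L^3},\qquad(c-h_0(b))\,\dot b=-(c-h_0(a))\,\dot a=\frac{12}{L^2},\tag{2.5}$$

$$\partial_tg=\mu_{xx},\qquad\mu:=\partial_tw=\frac{12}{L^3}(x-a)(b-x)\,\mathbf 1_{[a,b]} .\tag{2.6}$$

*Proof.* Integrating (2.3) and integrating by parts gives the inequality in item 1. It implies uniqueness of $g(t)$, monotonicity of $c$, and continuity of $g$. Continuity of $c$ follows from (2.4). Since $|w'|\le C$ and $\int w=2t$, the potential is positive on all of $I$ for large $t$, and then $c=\bar h$.

If the facet contains $p_+$, then $V''=-h_0'$ on $(q,p_+)$, which bounds $\|V\|_2$ from below. The same holds for $p_-$. Since $\|V(t)\|_2^2\le Ct$, we get $T_c>0$.

Let $0<t<T_c$. Then $w=w'=0$ at $a$ and $b$, while $w>0$ and $w''=c-h_0$ between them. Strict monotonicity of $h_0$ near $a$ and $b$ forces $c>h_0(a)$ and $c>h_0(b)$. Also,

$$\int_a^b(c-h_0)P=2tP''\qquad\text{for all polynomials $P$ of degree at most two}.$$

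These three equations have an invertible Jacobian in $(a,b,c)$, because a quadratic with $P(a)=P(b)=\int_a^bP=0$ vanishes identically. They therefore have a local $C^1$ branch of solutions. Along it, $c-h_0$ has the sign pattern $+,-,+$ on $[a,b]$, so its second primitive starting from $a$ is positive on $(a,b)$. Hence the branch satisfies (2.1), and by uniqueness it is $(a(t),b(t),c(t))$.

On the facet, $\partial_tw$ has second derivative $\dot c$, vanishes at the endpoints, and has integral $2$. This gives (2.6) and the formula for $\dot c$. Differentiating the identities $w'=0$ at $a(t)$ and $b(t)$ gives the rest of (2.5). ∎

The system (2.5) is the facet law for the linearized equation (1.2), due to Giga and Giga [5] for symmetric facets; see also [11, section 3].

Set $c_\infty=\max\{m,\bar h\}$. Since $c>c_\infty$ on $(0,T_c)$, there is a first time $T_s\in[T_c,\infty)$ at which $c=c_\infty$.

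**Definition 2.3.** The *pinned linear flow* starting from $h_0$ is given on each cell by $h(t)=g(\min\{t,T_s\})$.

This flow conserves the mass of every cell. In particular, it never becomes flat if some cell has nonzero mean.

**Example 2.4.** For $h_0=\sin x$, the facet is $\{|x-\pi/2|\le\ell\}$, and (2.5) integrates to

$$c=\frac{\sin\ell}\ell,\qquad t=\sin\ell-\ell\cos\ell-\tfrac13\ell^2\sin\ell .$$

Thus $\ell\sim(45t)^{1/5}$ as $t\to0$, and $T_c=T_s=\pi$.

## 3. The limit of the semi-implicit scheme

We fix conventions in section 3.1, state the convergence theorem in section 3.2, and prove it in section 3.3.

### 3.1. Definition of the scheme

Let $\varphi_\epsilon(x)=\varphi(x/\epsilon)/\epsilon$. We always assume (A2), and we say so explicitly when we assume (A3).

**(A2)** The mollifier $\varphi\in C^\infty(\mathbb R)$ is even, nonincreasing on $[0,\infty)$, supported in $[-1,1]$, and has integral one.

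**(A3)** The mollifier is log-concave, and $2\varphi(1/2)>\varphi(0)$.

The standard mollifier $\varphi\propto\exp(-1/(1-x^2))$ satisfies both conditions, since its logarithm is concave and $\varphi(1/2)/\varphi(0)=e^{-1/3}$.

For $h\in BV(\mathbb T)$, we define $M_\epsilon(h)$ by (1.3), with $h'$ the almost everywhere derivative and $\operatorname{sgn}0=0$. This extends the formula of [2, section 2.3.2] to profiles with jumps, and it is the continuum form of the mobility implemented in [2, section 4]. For $\psi$ of mean zero,

$$\|\psi\|^2_{H^{-1}_h}=\int_{\mathbb T}M_\epsilon(h)|v'|^2,\qquad\text{where }-(M_\epsilon(h)v')'=\psi .$$

Starting from $h^0=h_0$, we let $h^{n+1}$ be the unique minimizer in (1.4) among functions of mean zero, and we write $M^n=M_\epsilon(h^n)$. Unless stated otherwise, constants depend only on $h_0$, $\varphi$, and $\beta$.

### 3.2. Convergence to the pinned linear flow

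**Theorem 3.1.** *Assume (A1) and (A2), let $\beta>0$, and let $h$ be the pinned linear flow. There are $\kappa,C>0$ such that the following hold for all sufficiently small $\epsilon$, uniformly in $\tau\in(0,1]$, on every cell $I$.*

1. *If $n\tau\le e^{\kappa/\epsilon}$, then $|h^n-h_0|\le e^{-\kappa/\epsilon}$ a.e. within distance $\kappa\epsilon$ of $p_\pm$, and $\big|\int_I(h^n-h_0)\big|\le e^{-\kappa/\epsilon}$.*

2. *Let $0<T'<T_c$. If $\epsilon$ is also small depending on $T'$, then*
$$\|h^n-h(n\tau)\|_I\le C\epsilon^{1/2}\qquad\text{for }n\tau\le T' .$$

3. *If (A3) holds, then*
$$\|h^n-h(n\tau)\|_I\le C\epsilon^{1/2}\log(1/\epsilon)\qquad\text{for }n\tau\le e^{\kappa/\epsilon} .$$

**Remark 3.2 (mode of convergence).** Items 1 and 3 give the same rate in $H^{-1}(\mathbb T)$. The total variations are bounded, and $h$ is Hölder continuous in time by Lemma 2.2. Hence, under (A3), the piecewise constant interpolants converge to $h$ in every $L^r(\mathbb T)$ with $r<\infty$, locally uniformly in time, however $(\epsilon,\tau)$ tends to $(0,0)$.

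**Remark 3.3 (the time scale).** The exponential time scale is optimal, up to the value of $\kappa$. Indeed, $M^n\ge e^{-\beta\|\varphi'\|_1/\epsilon}$, so $\|h^n\|^2_{H^{-1}_{h^n}}\le e^{C/\epsilon}\mathcal E(h^n)^2$. Testing (1.4) with multiples of $h^n$ gives

$$\mathcal E(h^{n+1})\le\mathcal E(h^n)-\tfrac12\min\{\mathcal E(h^n),\tau e^{-C/\epsilon}\}.$$

The iterates are therefore almost flat after a time of order $e^{C/\epsilon}$.

The main point of the proof is that the chemical potentials of successive steps add up to an approximate solution of the unweighted obstacle problem. The only error that need not be small is the part of this sum lying near the minima, which acts as lost time. We estimate it in Lemma 3.7.

### 3.3. Proof of convergence

We first choose $y_0\in(0,1)$ with

$$\varphi(y_0)<\varphi(0),\qquad\varphi(0)+\varphi(2y_0)<2\varphi(y_0).\tag{3.1}$$

To see that this is possible, let $\chi=\varphi(0)-\varphi$. If no such point existed, then $\chi(2y)\le2\chi(y)$ whenever $\chi(y)>0$. Letting $y$ decrease to the largest zero of $\chi$ shows that this zero is $0$. It follows that $2^j\chi(2^{-j})\ge\chi(1)>0$ for all $j$, contradicting $\varphi'(0)=0$.

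Any $y_0$ satisfying (3.1) may be used below. By continuity, there are $\delta\in(0,y_0/2)$ and $\theta>0$ such that

$$2\varphi(y_0-\delta)-2\varphi(2\delta)\le-\theta,\qquad\varphi(0)+\varphi(2y_0)-2\varphi(y_0+2\delta)\le-\theta .\tag{3.2}$$

We call the intervals $[p_{j-1}+y_0\epsilon,\,p_j-y_0\epsilon]$ *hills* and the intervals $[p_j-\delta\epsilon,\,p_j+\delta\epsilon]$ *valleys*. The two end segments of a hill, each of length $\delta\epsilon$, are its *barriers*.

A profile is *confined* if it is obtained by replacing $h_0$ with its mean on each of the following intervals, which may be single points:

- a top facet $[a,b]\ni q_j$ in the interior of each hill, with mean at least $\max\{h_0(a),h_0(b)\}$;
- a bottom facet $[\hat a,\hat b]\ni p_j$ in the interior of each valley, with mean at most $\min\{h_0(\hat a),h_0(\hat b)\}$.

For a confined profile,

$$\frac1\beta\log M_\epsilon(x)=\sum_{\rm top}\big[\varphi_\epsilon(x-a)+\varphi_\epsilon(x-b)\big]-\sum_{\rm bottom}\big[\varphi_\epsilon(x-\hat a)+\varphi_\epsilon(x-\hat b)\big].\tag{3.3}$$

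**Lemma 3.4 (walls).** *For small $\epsilon$, the mobility of a confined profile is at most $e^{-\beta\theta/\epsilon}$ on all valleys and barriers.*

*Proof.* Near a minimum, only its two bottom edges and the two adjacent top edges contribute to (3.3). A point of the valley is within $2\delta\epsilon$ of both bottom edges, and at least $(y_0-\delta)\epsilon$ from both top edges. A point of a barrier is within $(y_0+2\delta)\epsilon$ of both bottom edges, and at least $2y_0\epsilon$ from the top edge across the valley. Now apply (3.2). ∎

This allows us to solve the scheme explicitly.

**Proposition 3.5 (structure of the iterates).** *There is $\kappa\in(0,\delta]$ such that, for small $\epsilon$ and $1\le N\le e^{\kappa/\epsilon}/\tau$, the iterate $h^N$ is confined. It is obtained by applying Lemma 2.1, with $M=M^{N-1}$ and $t=\tau$, to $h^{N-1}$ on each hill and to $-h^{N-1}$ on each valley. The facets increase with $N$, and the bottom facets lie within $e^{-2\kappa/\epsilon}$ of the minima.*

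*Furthermore, let $B$ be a subinterval of a facet of $h^N$ that lies on one side of a minimum and within $2\epsilon$ of it. If $M^n\le\lambda$ on $B$ for all $n<N$, then*

$$|B|^{2k+5}\le C\lambda N\tau .\tag{3.4}$$

*Proof.* We use induction on $N$, noting that $h^0$ is confined. Let $\tilde h$ be the result of applying the stated construction to $h^{N-1}$. Since $d>0$ in Lemma 2.1, each new facet contains the old one. So on each new facet, $\tilde h$ equals the mean of $h_0$.

We first prove (3.4) for $\tilde h$. Let $\eta^n$ and $d_n$ be the quantities from Lemma 2.1 at step $n$, in the hill or valley containing $B$. The levels are monotone and lie in the range of $h_0$, so $\sum d_n\le C$. By (2.2) and the Cauchy–Schwarz inequality, $V^N=\sum_{n<N}\eta^n$ satisfies

$$\|V^N\|_{L^2(B)}\le\sum_{n<N}(2\lambda\tau d_n)^{1/2}\le(C\lambda N\tau)^{1/2}.$$

On the half of $B$ farther from the minimum, $(V^N)''=\mp h_0'$ has one sign and modulus at least $(|B|/2)^k$. Testing against a rescaled bump function supported there gives $|B|^{k+1}\le C|B|^{-3/2}\|V^N\|_{L^2(B)}$. This proves (3.4).

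Choose $\kappa\le\delta$ with $(4k+11)\kappa<\beta\theta$. If $B$ lies in a valley or a barrier, Lemma 3.4 and (3.4) give $|B|\le e^{-2\kappa/\epsilon}$. Hence no top facet of $\tilde h$ covers a barrier, and the bottom facets are as small as claimed. In particular, $\tilde h$ is confined.

It remains to show that $\tilde h=h^N$. Define $\tau\mu$ to be the potential $u$ of Lemma 2.1 on each hill, $-u$ on each valley, and zero elsewhere. Then $\mu\in C^1(\mathbb T)$ and

$$\tilde h-h^{N-1}=\tau(M^{N-1}\mu')' .\tag{3.5}$$

On top facets $\mu\ge0$ has integral $2$, and on bottom facets $\mu\le0$ has integral $-2$. Hence $-\mu$ has a periodic primitive $z$ with $|z|\le1$, equal to $1$ on the closed ascending gaps between facets and to $-1$ on the closed descending gaps. The measure $D\tilde h$, including its jumps, is carried by these gaps and has the sign of $z$. Therefore $\int\mu\tilde h=\mathcal E(\tilde h)$, while $\int\mu f\le\mathcal E(f)$ for every $f\in BV(\mathbb T)$. So $\mu$ is a subgradient of $\mathcal E$ at $\tilde h$. By (3.5), the derivative of the quadratic term in (1.4) at $\tilde h$ is $-\mu$. Convexity now gives $\tilde h=h^N$. ∎

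From now on we fix a cell $I$. Let $g^n$ equal $h^n$ on its hill and $h_0$ on the rest of $I$, so that

$$\|h^n-g^n\|_{L^\infty(I)}\le Ce^{-2\kappa/\epsilon} .\tag{3.6}$$

Write $[a_n,b_n]$ and $c_n$ for the facet and level of $g^n$. Confinement and conservation of mass give $g^n\le c_n$ and $c_n\ge c_\infty$.

Let $u^n$, $\eta^n=M^n(u^n)'$, and $d_n=c_n-c_{n+1}$ describe the step from $g^n$ to $g^{n+1}$. Extend $u^n$ and $\eta^n$ by zero, and set

$$W^N=\sum_{n<N}u^n,\qquad V^N=\sum_{n<N}\eta^n=\int_{p_-}^x(g^N-h_0).$$

Since the facets are nested, $W^N\ge0$ vanishes off $[a_N,b_N]$. By (2.1) and (2.2),

$$\int_IW^N=2N\tau,\qquad\sum_{n<N}\|\eta^n\|_\infty\le C .\tag{3.7}$$

Finally, put

$$K=[p_-+2\epsilon,\,p_+-2\epsilon],\qquad D_N=\int_{I\setminus K}W^N,\qquad T=T_s+1 .$$

**Lemma 3.6 (comparison with the unweighted problem).** *If $N\tau\le T$, then*

$$\|V^N-(W^N)'\|_{L^1(K)}\le C\epsilon,\qquad W^N\le C\ \text{ on }K,\tag{3.8}$$

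*and for every $s\in[0,T]$,*

$$\|g^N-g(s)\|_I^2\le C\epsilon+(c(s)-c_N)(2N\tau-D_N-2s).\tag{3.9}$$

*Proof.* By (3.3), $M^n\ge1$ on $K$, with equality outside a set of measure $4\epsilon$. Since

$$V^N-(W^N)'=\sum_{n<N}\eta^n\Big(1-\frac1{M^n}\Big),$$

(3.7) gives the first bound in (3.8), as well as $|(W^N)'|\le C$ on $K$. The second bound follows because $\int W^N\le2T$. Likewise, $w(s)\le C$ on $I$.

The function $Y=V^N-V(s)$ is uniformly Lipschitz and vanishes at $p_\pm$, so $|Y|\le C\epsilon$ on the closure of $I\setminus K$. Using (3.8), integration by parts, and (2.3), in that order, we obtain

$$\begin{aligned}\int_IY^2&\le C\epsilon+\int_KY\,(W^N-w(s))'\\&\le C\epsilon-\int_K(g^N-g(s))(W^N-w(s))\\&\le C\epsilon+(c(s)-c_N)\int_K(W^N-w(s)).\end{aligned}$$

The last integral equals $2N\tau-D_N-2s+O(\epsilon)$. ∎

Once the facet has entered a wall, $1/M^n$ can be large on part of it, and $W^N$ might concentrate there. Hypothesis (A3) prevents this unless the level is already close to $m$.

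**Lemma 3.7 (no concentration in the walls).** *Assume (A3), and let $\omega=\epsilon\log^2(1/\epsilon)$. If $N\tau\le T$, then $(c_N-m)D_N\le C\omega$.*

*Proof.* Define $y_*\in(1/2,1)$ by $2\varphi(y_*)=\varphi(0)$. Log-concavity gives $\varphi'(y_*)<0$. We take $y_0\in(1/2,y_*)$ close to $y_*$, so that (3.1) holds. Distinct hills are then more than $\epsilon$ apart. On $[p_+-2\epsilon,\,p_+-y_0\epsilon]$, formula (3.3) and Proposition 3.5 give

$$-\log M^n(x)=\beta\big[2\varphi_\epsilon(p_+-x)-\varphi_\epsilon(x-b_n)\big]+O(\epsilon).\tag{3.10}$$

In particular,

$$\frac1{M^n(x)}\ge(1-C\epsilon)R(x),\qquad R(x):=\exp\big(\beta[2\varphi_\epsilon(p_+-x)-\varphi_\epsilon(0)]\big).\tag{3.11}$$

We first bound the depth to which the facet enters the wall. Let $x_*=p_+-y_*\epsilon$ and $\xi=A\epsilon^2\log(1/\epsilon)$. On $B=[x_*+\xi/2,\,x_*+\xi]$, inequality (3.11) gives $M^n\le2\epsilon^{\beta|\varphi'(y_*)|A/2}$. Fix $A$ so that this exponent exceeds $4k+10$. By (3.4), the facet cannot cover $B$. Using also $\varphi'(0)=0$, we have

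$$b_N\le x_*+\xi,\qquad\varphi_\epsilon(0)-\varphi_\epsilon(\xi)\le C\xi^2/\epsilon^3\le C\omega .\tag{3.12}$$

Since $D_N\le2T$, we may assume that $c_N-m\ge C_1\omega$, where $C_1\ge1$ will be chosen below. As $h_0$ is Lipschitz,

$$c_N-h_0\ge C_1\omega/2\quad\text{on }[p_+-2\epsilon,\,p_+].\tag{3.13}$$

We claim that

$$(W^N)'(x)=\sum_{n<N}\frac{\eta^n(x)}{M^n(x)}\le C\qquad\text{for }p_+-2\epsilon\le x\le b_N .\tag{3.14}$$

Call a step $n$ *early* if $b_n<x$, and *late* otherwise. For an early step, (3.13) gives $\eta^n(x)=-\int_x^{p_+}(g^{n+1}-h_0)\le0$.

Suppose first that $r:=x_*-x\ge0$. Since $\xi<y_*\epsilon$, log-concavity yields

$$\varphi_\epsilon(r+y_*\epsilon)\,\varphi_\epsilon(\xi)\le\varphi_\epsilon(r+\xi)\,\varphi_\epsilon(y_*\epsilon).$$

For a late step, we have $0\le b_n-x\le r+\xi$. Therefore, by (3.12),

$$2\varphi_\epsilon(p_+-x)\le\varphi_\epsilon(r+\xi)\frac{\varphi_\epsilon(0)}{\varphi_\epsilon(\xi)}\le\varphi_\epsilon(x-b_n)+C\omega .$$

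So $1/M^n(x)\le C$ for late steps, by (3.10). Discarding the early steps and using (3.7) gives (3.14).

Suppose next that $x>x_*$. For a late step, $|b_n-x|\le\xi$, so (3.10) and (3.12) give $1/M^n(x)=(1+O(\omega))R(x)$. For an early step, we use $\eta^n(x)\le0$ and (3.11). In both cases,

$$\frac{\eta^n(x)}{M^n(x)}\le R(x)\big(\eta^n(x)+C\omega|\eta^n(x)|\big).$$

At any fixed point, $g^n$ equals $h_0$ until the facet arrives, and decreases with $n$ afterwards. Hence $\sum_n|g^{n+1}-g^n|\le C$ pointwise, and so $\sum_{n<N}|\eta^n(x)|\le C(b_N-x)$. On the other hand, (3.13) gives

$$\sum_{n<N}\eta^n(x)=-\int_x^{b_N}(c_N-h_0)\le-\tfrac12C_1\omega\,(b_N-x).$$

The constants $C$ do not depend on $C_1$. Taking $C_1$ large, we obtain $(W^N)'(x)\le0$, which proves (3.14).

By (3.8) and (3.14), $W^N\le C$ on $[p_+-2\epsilon,\,p_+]$. The same bound holds near $p_-$, by reflection. Thus $D_N\le C\epsilon$. ∎

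*Proof of Theorem 3.1.* Item 1 follows from (3.6), since $g^n=h_0$ on the valleys and $\int_I(g^n-h_0)=0$. By (3.6) again, it suffices to prove items 2 and 3 for $g^N$ in place of $h^N$.

For item 2, let $N\tau\le T'$ and take $s=N\tau-D_N/2\in[0,T']$ in (3.9). This gives $\|g^N-g(s)\|_I^2\le C\epsilon$, so we only need to show that $D_N=0$. Otherwise the facet of $g^N$ leaves $K$, say on the right. For small $\epsilon$, it then covers the fixed interval $\big(b(T'),\,(b(T')+p_+)/2\big)$. On this interval $g(s)=h_0$, because $b$ is increasing by (2.5). Hence $(V^N-V(s))''=-h_0'$ there. This bounds $\|g^N-g(s)\|_I$ from below independently of $\epsilon$, $\tau$, and $N$, a contradiction.

For item 3, suppose first that $N\tau\le T$, and take $s=\min\{N\tau,T_s\}$. Either $s=N\tau$ or $c(s)=c_\infty\le c_N$. In both cases $(c(s)-c_N)(N\tau-s)\le0$. Since $c(s)\ge m$, inequality (3.9) and Lemma 3.7 give

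$$\|g^N-h(N\tau)\|_I^2\le C\epsilon+(c_N-m)D_N\le C\omega .$$

This applies to $N_1=\lceil T_s/\tau\rceil$. Since $g(T_s)\ne h_0$, (2.4) gives $c_{N_1}-c_\infty\le C\omega^{1/2}$. For $N\ge N_1$ with $N\tau\le e^{\kappa/\epsilon}$, we conclude from (2.2) that

$$\|g^N-g^{N_1}\|_I\le C(c_{N_1}-c_N)\le C(c_{N_1}-c_\infty)\le C\omega^{1/2}.$$

As $h(N\tau)=h(N_1\tau)$ on $I$, the proof is complete. ∎

## 4. Comparison with the exponential equation

We now show that the limit does not solve (1.1), even in a weak and local sense. Let $Q=(p_-,p_+)\times(t_1,t_2)$. We say that a bounded function $f$, of bounded variation in $x$, *solves (1.1) in $Q$* if there is $\varrho\in L^1_{\rm loc}(Q)$ with the following two properties.

- The equation $\partial_tf=\beta^{-1}\varrho_{xx}$ holds in $\mathcal D'(Q)$.
- For a.e. $t$, there is $z\in BV(I)$ with $|z|\le1$ and $z=\operatorname{sgn}f'$ a.e. on $\{f'\ne0\}$, such that $-\beta Dz=\log\varrho\,dx-\nu$ for some singular measure $\nu\ge0$.

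The measure $\nu$ allows the exponent to have a negative singular part, as in the weak solutions of [12, 14]. We impose no condition at the minima.

For $L>0$, let $\Theta(L)$ be the unique positive number such that

$$L\int_0^1\log\Big(1+\frac{12\beta\,\Theta(L)}L\,y(1-y)\Big)\,dy=2\beta .\tag{4.1}$$

The function $\Theta$ is continuous, and Jensen's inequality gives

$$\Theta(L)\ge\frac L{2\beta}\big(e^{2\beta/L}-1\big)>1 .\tag{4.2}$$

**Proposition 4.1.** *Assume (A1), let $\beta>0$, and fix a cell.*

1. *The pinned linear flow does not solve (1.1) in $(p_-,p_+)\times(t_1,t_2)$ for any $0\le t_1<t_2\le T_c$.*

2. *Let $S(s)=\int_0^s dr/\Theta(L(r))$. Then $t\mapsto h(S^{-1}(t))$ solves (1.1) in $(p_-,p_+)\times(0,S(T_c))$.*

*Proof.* Suppose that $h$ is a solution. By (2.6), $(\varrho-\beta\mu)_{xx}=0$, so $\varrho-\beta\mu$ is affine in $x$ for a.e. $t$. On $(p_-,a)$ we have $z=1$, hence $\varrho=1$, while $\mu=0$. It follows that $\varrho=1+\beta\mu$ on the whole cell. Since $z=-1$ on $(b,p_+)$,

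$$2\beta=-\beta Dz([a,b])\le\int_a^b\log(1+\beta\mu)<\beta\int_a^b\mu=2\beta,$$

which is a contradiction.

For item 2, evaluate $L$ and $\mu$ at time $S^{-1}(t)$, and set

$$\varrho=1+\beta\,\Theta(L)\mu,\qquad z=1-\beta^{-1}\int_{p_-}^x\log\varrho .$$

The evolution equation follows from (2.6) and the chain rule. By (4.1), $z$ decreases from $1$ to $-1$ across the facet. ∎

**Remark 4.2 (size of the discrepancy).** The conditions used in item 2, namely conservation of mass and continuity of $\varrho$ at the facet edges, are those from which facet motion is derived in [11]. By Theorem 3.1, before contact $h^n$ approximates this solution at time $S(n\tau)$, rather than at time $n\tau$. For $\beta=1$ and $L=0.2$, (4.2) shows that the two speeds differ by a factor greater than $2000$. For data with a single cell, such as $\sin x$, the discrepancy inside the cell can thus be removed before contact by relabeling the output times. In general, each cell has its own function $S$.

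**Remark 4.3 (a speed limit).** On $[a_n,b_n]$, the function $\eta^n$ is affine with slope $-d_n$. If $M^n\le\lambda$ on a subinterval $B\subset[a_n,b_n]$, then (2.2) gives $d_n^2|B|^3/(12\lambda)\le2\tau d_n$, that is,

$$d_n\le\frac{24\lambda\tau}{|B|^3}.\tag{4.3}$$

So a step of the form in Lemma 2.1 cannot asymptotically exceed the linear speed $24/L^3$ if the mobility equals one on the facet outside shrinking neighborhoods of its edges. The size of the mobility near the edges is irrelevant.

## 5. Dependence on the mollifier

We close by showing that (A3) cannot simply be dropped from item 3 of Theorem 3.1. For a mollifier with a low, wide shoulder, the edge of a facet can pass a region of high resistance. That region then lies inside the facet and immobilizes it.

**Proposition 5.1.** *Assume (A1) and (A2). Suppose that $\varphi=\varphi(0)$ on $[0,0.1]$ and $\varphi=\varphi(0)/4$ on $[0.2,0.95]$. Then, on every cell with $\bar h<m$,*

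$$\liminf_{(\epsilon,\tau)\to(0,0)}\ \max_{n\tau\le T_s}\|h^n-h(n\tau)\|_I>0 .$$

*Proof.* Choose $y_0\in(0.1,0.2)$ with $\varphi(y_0)=3\varphi(0)/4$, so that (3.1) holds. By reflection, we may assume $m=h_0(p_+)$.

At time $T_s$ the level is $m$, so the facet contains $[q,p_+]$. On the facet, $m-h_0$ has mean zero and changes sign once, from positive to negative. Hence $\int_IV(T_s)>0$. Fix $t_1<T_s$ with $\int_IV(t_1)>0$, and note that $c(t_1)>m$.

Suppose that the maximum in the statement tends to zero along a sequence $(\epsilon,\tau)\to(0,0)$. Let $N_1=\lfloor t_1/\tau\rfloor$ and $N_2=\lfloor T_s/\tau\rfloor$. By (2.4), we have $c_{N_1}\to c(t_1)$ and $c_{N_2}\to m$, and the facet lengths are bounded below for $n\ge N_1$. Thus (4.3) gives $d_n\le C\tau$ for $N_1\le n<N_2$.

By (3.8), $\int_KV^{N_1}\le W^{N_1}(p_+-2\epsilon)+C\epsilon$, so $W^{N_1}(p_+-2\epsilon)$ is eventually positive. Hence the nonincreasing sequence $Y_n=(p_+-b_n)/\epsilon$ lies in $(0,2)$ for $N_1\le n\le N_2$. We divide the steps $N_1\le n<N_2$ into three classes.

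*Steps with $Y_n\le0.6$.* The interval $B=[p_+-0.94\epsilon,\,p_+-0.9\epsilon]$ lies in the facet. It is at least $0.3\epsilon$ from $b_n$, more than $\epsilon$ from the next hill, and within $0.95\epsilon$ of both bottom edges. By (3.3), $M^n\le e^{-\beta\varphi(0)/(4\epsilon)}$ on $B$. By (4.3), the sum of $d_n$ over these steps tends to zero.

*Steps with $Y_n>0.6$ and $Y_n-Y_{n+1}\ge0.1$.* There are at most $20$ of these, so the sum of $d_n$ over them is $O(\tau)$.

*Steps with $Y_n>0.6$ and $Y_n-Y_{n+1}<0.1$.* Let $x_n=b_n-\epsilon/10$. By (3.3), $M^n\ge1$ on $[x_n,b_{n+1}]$. Suppose that $\eta^n(x_n)>0$. The sign pattern in Lemma 2.1 then places the maximum of $u^n$ in this interval, so

$$\max u^n\le C\epsilon\|\eta^n\|_\infty\le C\epsilon\tau .$$

This contradicts $\int u^n=2\tau$. Hence $\eta^n(x_n)\le0$. Since $\eta^n$ has slope $-d_n$ on $[x_n,b_n]$,

$$\frac{\epsilon d_n}{10}\le-\eta^n(b_n)=\int_{b_n}^{b_{n+1}}(c_{n+1}-h_0)\le\epsilon\,(Y_n-Y_{n+1})(c_{n+1}-m).$$

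Therefore the sum of $d_n/(c_{n+1}-m)$ over these steps is at most $20$.

Combining the three classes, we find that for every fixed $\gamma>0$,

$$\log\frac{c_{N_1}-m+\gamma}{c_{N_2}-m+\gamma}\le\sum_{N_1\le n<N_2}\frac{d_n}{c_{n+1}-m+\gamma}\le20+o(1).$$

The left side tends to $\log\big(1+(c(t_1)-m)/\gamma\big)$, which exceeds $20$ when $\gamma$ is small. This contradiction proves the proposition. ∎

## References

[1] A. Briani, A. Chambolle, M. Novaga, and G. Orlandi. On the gradient flow of a one-homogeneous functional. arXiv:1109.6765, 2011.

[2] K. Craig, J.-G. Liu, J. Lu, J. L. Marzuola, and L. Wang. A proximal-gradient algorithm for crystal surface evolution. *Numer. Math.*, 152:631–662, 2022. Section numbers refer to arXiv:2006.12528.

[3] C. M. Elliott, M. A. Herrero, J. R. King, and J. R. Ockendon. The mesa problem: diffusion patterns for $u_t=\nabla\cdot(u^m\nabla u)$ as $m\to+\infty$. *IMA J. Appl. Math.*, 37:147–154, 1986.

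[4] C. M. Elliott and V. Janovský. A variational inequality approach to Hele-Shaw flow with a moving boundary. *Proc. Roy. Soc. Edinburgh Sect. A*, 88:93–107, 1981.

[5] M.-H. Giga and Y. Giga. Very singular diffusion equations: second and fourth order problems. *Jpn. J. Ind. Appl. Math.*, 27:323–345, 2010.

[6] Y. Giga and R. V. Kohn. Scale-invariant extinction time estimates for some singular diffusion equations. *Discrete Contin. Dyn. Syst.*, 30:509–535, 2011.

[7] Y. Giga, H. Kuroda, and M. Łasica. The fourth-order total variation flow in $\mathbb R^n$. arXiv:2205.07435, 2022.

[8] B. Gustafsson and M. Sakai. Properties of some balayage operators, with applications to quadrature domains and moving boundary problems. *Nonlinear Anal.*, 22:1221–1245, 1994.

[9] R. V. Kohn and H. M. Versieux. Numerical analysis of a steepest-descent PDE model for surface relaxation below the roughening temperature. *SIAM J. Numer. Anal.*, 48:1781–1800, 2010.

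[10] J. Krug, H. T. Dobbs, and S. Majaniemi. Adatom mobility for the solid-on-solid model. *Z. Phys. B*, 97:281–291, 1995.

[11] J.-G. Liu, J. Lu, D. Margetis, and J. L. Marzuola. Asymmetry in crystal facet dynamics of homoepitaxy by a continuum model. *Phys. D*, 393:54–67, 2019.

[12] J.-G. Liu and X. Xu. Existence theorems for a multidimensional crystal surface model. *SIAM J. Math. Anal.*, 48:3667–3687, 2016.

[13] J. L. Marzuola and J. Weare. Relaxation of a family of broken-bond crystal-surface models. *Phys. Rev. E*, 88:032403, 2013.

[14] B. C. Price and X. Xu. Exponential crystal relaxation model with p-Laplacian. arXiv:2302.00091, 2023.
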